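# No semi-decision procedure for the Finite Variant Property with respect to a reduction order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocol verifiers use the *Finite Variant Property* (FVP) to solve unification modulo user-defined equations. For a given convergent rewrite system, the FVP is semi-decidable. Beyond that case, normal forms are defined by a reduction order, and Cheval and Fontaine have given a sound procedure for proving the FVP. We show that no sound procedure for this task is complete, already modulo the empty theory. For one fixed signature and one fixed lexicographic path order, the FVP of finite theories is $\Sigma^0_2$-complete. It remains $\Sigma^0_2$-complete when the order may be chosen freely. We also construct a finite theory that has the FVP, but only with respect to non-computable orders.

## I. Introduction

Symbolic verifiers describe cryptographic primitives by a set $E$ of equations. To explore the actions of an attacker, they must unify terms modulo $E$. Since users write their own equations, the tools need a generic method, and most rely on the *finite variant property* of Comon-Lundh and Delaune [1]. It states that the normal forms of all instances of a term are described by finitely many patterns.

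Normal forms can be specified in two ways. The first is by a convergent rewrite system. In that setting the FVP is undecidable, as shown by Bouchard, Gero, Lynch and Narendran [2]. It is nevertheless semi-decidable: it holds exactly when folding variant narrowing [3] terminates on each function symbol applied to distinct variables [4].

The second way, also from [1], is to fix a reduction order that is total on ground terms and to take the least term of each $E$-class. This covers equations that cannot be oriented. Building on the algorithms of ProVerif [5], Cheval and Fontaine [6] introduced *rewrite theories mimicking $E$* as finite witnesses of this form of the FVP, together with a procedure that searches for them. They prove that its output is correct when it terminates. They also observe that termination depends on the order, and that a suitable order is hard to predict.

This raises a question that does not arise for a given convergent system. Could a better procedure, perhaps one that also searches for the order, succeed on *every* theory with the FVP? There is reason to hope so, since confluence of ordered rewriting is decidable for the lexicographic path order (LPO) [7]. We show that the answer is no.

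*Our contributions.* All results concern finite theories and the order-based FVP modulo the empty theory.

- We construct a computable sequence of theories $E_e$ over a fixed signature. If the $e$-th recursively enumerable set is finite, then $E_e$ has the FVP for a fixed LPO. Otherwise it has the FVP for no order (Theorem 2).
- We prove matching upper bounds for the FVP in its usual form, where variants record their substitutions. Hence the FVP for this LPO and the FVP for some order are both $\Sigma^0_2$-complete (Corollary 1).
- We show that whether a given rewrite theory mimics a given equational theory is not semi-decidable (Theorem 3).
- We exhibit a theory that has the FVP for some order, but for no computable order (Theorem 4).

To our knowledge, the best previous lower bound is that of [2], which concerns a semi-decidable problem. The idea of enforcing equalities between subterms through minimality in an order comes from Comon, Narendran, Nieuwenhuis and Rusinowitch, who proved ground reducibility undecidable for ordered rewriting [7]. Zantema [8] proved it undecidable whether a rewrite system is compatible with some total reduction order. Neither result addresses the FVP. The additional difficulty here is that normal forms must check an unbounded computation while remaining computable by bounded local changes.

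*Outline.* Section II gives the definitions. Section III characterises the FVP by finite sets of rules and derives the upper bounds. Section IV presents the construction, Section V draws the lower bounds, and Section VI discusses limitations. Deferred proofs are in the appendix.

## II. Preliminaries

### A. Terms and equational theories

Terms are built from a finite signature $\mathcal F$, variables, and names $\mathsf a_0,\mathsf a_1,\dots$. A term is *ground* if it has no variables. A *theory* $E$ is a finite set of equations without names, and $=_E$ is the congruence generated by their instances. A *step* applies one equation, in either direction, at one position. Its *depth* is the length of that position. A theory is *trivial* if it equates all terms.

### B. Ordering terms

A *ground order* is a well-order on ground terms that is closed under contexts. Every term is then greater than its strict subterms, since $t>C[t]$ would start an infinite descent. A ground order is *strong* if $\mathsf a_0<\mathsf a_1<\cdots$ and comparisons are invariant under increasing renamings of names.

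The $\emptyset$-strong reduction orders of [6] restrict to ground orders. Conversely, a strong ground order extends to such a reduction order: put $s>t$ when $t$ is obtained from $s$ by decreasing some maximal ground subterms. Our statements that no order works hold for all ground orders.

We write $t{\downarrow}$ for the least term $E$-equal to the ground term $t$, and call $t$ *normal* if $t=t{\downarrow}$. Subterms of normal terms are normal. If $E$ is non-trivial, names are normal. Indeed, a term smaller than a name does not contain that name, so equating the two would make $E$ trivial.

Given a well-order $\succ$ on symbols and names, the LPO is defined as follows [9]. We have $s=\varphi(s_1,\dots,s_n)>t$ if either

- some $s_i\ge t$; or
- $t=\psi(t_1,\dots,t_m)$, $s>t_j$ for all $j$, and either $\varphi\succ\psi$, or $\varphi=\psi$ and $\bar s$ is lexicographically greater than $\bar t$.

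It is a reduction order that is total on ground terms.

### C. Finite variant property

A *variant* of $t$ is a pair $(u,\theta)$ with $t\theta=_E u$.

**Definition 1.** $E$ has the *FVP* for $>$ if every term $t$ has a finite set $S$ of variants with the following property. For every ground substitution $\sigma$, there are $(u,\theta)\in S$ and $\alpha$ such that
$$u\alpha=(t\sigma){\downarrow}\qquad\text{and}\qquad x\theta\alpha=(x\sigma){\downarrow}\ \text{ for all variables $x$ of $t$.}$$
It has the *weak FVP* if the same holds without the second condition.

The weak FVP is Definition 1 of [6]; see [4] for a comparison of the two styles. Our lower bounds hold for both.

### D. Counter machines

Let $W_e$ be the $e$-th recursively enumerable (r.e.) set. The set $\{e: W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and there are disjoint r.e. sets that no computable set separates [10].

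A *machine* is a map $\delta:\{0,1\}^k\to\{-1,0,1\}^k$ such that $\delta(\zeta)_i\geq0$ whenever $\zeta_i=0$. Its *run* is the sequence in $\mathbb N^k$ given by $\bar x^0=\bar 0$ and $\bar x^{j+1}=\bar x^j+\delta(\mathrm{sign}(\bar x^j))$. We fix a machine such that
$$n\in W_e\iff\text{some vector of the run begins with }(1,e,n).\tag{1}$$
To obtain it, take a Minsky machine [11] that enumerates these pairs $(e,n)$, holding each pair in two registers when it enters an output state. Code each non-initial state by a counter that is $1$ in that state and $0$ otherwise.

## III. Complete sets of rules

A *valid rule* is a pair $\ell\to r$ of terms without names such that $\ell=_E r$ and $\ell$ is not a variable.

**Definition 2.** A finite set $\mathcal R$ of valid rules is *complete* for $E$ and $>$ if, for every $\varphi\in\mathcal F$ and all normal $\bar t$, the pair $(\varphi(\bar t),\varphi(\bar t){\downarrow})$ is an instance of a rule of $\mathcal R$.

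Suppose that $\mathcal R$ contains the identity rules $\varphi(\bar x)\to\varphi(\bar x)$ and has no extra variables on right-hand sides. For a strong order, completeness then says exactly that the rewrite theory $(>,\mathcal R,\emptyset,\emptyset,\emptyset)$ mimics $E$ in the sense of [6]. It is the ground case of their condition M3, and the general case reduces to it by replacing variables with names.

The next two lemmas adapt standard arguments [1], [4], [6] (proofs in Appendix A).

**Lemma 1.** *A non-trivial theory has the FVP for $>$ if and only if it has a complete set of rules for $>$.*

**Lemma 2.** *From $E$ and $B\in\mathbb N$ one can compute a finite set $\mathcal R_B$ of valid rules, containing the identity rules, with the following property. If every $\varphi(\bar t)$ with $\bar t$ normal can be converted to its normal form by at most $B$ steps of depth at most $B$, then $\mathcal R_B$ is complete.*

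Although there may be uncountably many orders, quantifying over them does not raise the complexity.

**Theorem 1.** *The following properties of a theory $E$ are $\Sigma^0_2$: having the FVP for a fixed computable ground order, and having the FVP for some strong order.*

*Proof.* Trivial theories have the FVP and form an r.e. set, so we may assume $E$ non-trivial. Let $\mathcal R$ be a finite set of valid rules containing the identity rules. Let $\bot$ be the least ground term. Define $\nu(\mathsf a)=\mathsf a$ for names. Define $\nu(\varphi(\bar t))$ as the least $r\theta$ such that $\ell\to r\in\mathcal R$, $\ell\theta=\varphi(\nu(\bar t))$, and $\theta$ maps variables outside $\ell$ to $\bot$. Then $\nu(t)=_E t$ and $\nu(t)\le t$.

We claim that $\mathcal R$ is complete if and only if $\nu$ is constant on $E$-classes. If $\nu$ is constant on classes, then $\nu(t)=t{\downarrow}$, and completeness follows. Conversely, if $\mathcal R$ is complete, induction gives $\nu(t)=t{\downarrow}$. Here we use that resetting extra variables to $\bot$ preserves the class and cannot increase the term.

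For a fixed computable order, constancy of $\nu$ is a $\Pi^0_1$ condition. Quantifying existentially over $\mathcal R$ and over proofs of its rules gives the first bound.

For the second bound, fix $\mathcal R$ and consider the binary relations on ground terms that

- are strict total orders, closed under contexts, with the subterm property;
- order the names increasingly and are invariant under increasing renamings;
- make $\nu$ constant on classes.

Here $\bot$ is $\mathsf a_0$ or a constant, so each $\nu(t)$ is computed from finitely many comparisons. These relations therefore form an effectively closed subset of Cantor space. By compactness, its non-emptiness is $\Pi^0_1$. Each such relation contains the homeomorphic embedding, with names compared by index, and so is well founded by Kruskal's theorem [12]. The relations are thus exactly the strong orders for which $\mathcal R$ is complete. ∎

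## IV. Encoding runs in normal forms

### A. Overview

**Example 1.** Read $\mathsf g(z,\ell)$ as the list $z$ with the label $\ell$ added on top. For constants $\mathsf p$ and $\mathsf b$, consider
$$\mathsf g(\mathsf g(z,\mathsf b),\mathsf p)=\mathsf g(\mathsf g(z,\mathsf b),\mathsf b).$$
In a list of $\mathsf p$'s and $\mathsf b$'s, every label above the lowest $\mathsf b$ can be changed at will. If $\mathsf b<\mathsf p$, normalisation turns all these labels into $\mathsf b$, and the top of a normal list shows whether it contains $\mathsf b$. If $\mathsf p<\mathsf b$, only the lowest $\mathsf b$ remains. Normalising a new top label then depends on a position that is arbitrarily deep.

We replace $\mathsf p$ by a term $h$, called a cell, and $\mathsf b$ by $\tau(h)$. A cell is meant to record a prefix of the run. If the record is correct, then $h{\downarrow}<\tau(h){\downarrow}$ in *every* order, which is the harmful case of Example 1.

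If the record is wrong, the LPO prefers a *marked* form of $h$, on which $\tau$ is decreasing. Any cell built on top of $h$ detects this decrease and becomes marked in turn. An error at any depth is therefore visible at the root.

### B. The theories

The signature $\mathcal F$ has constants $0,\kappa$, unary symbols $\mathsf s,\mathsf c,\tau$, a binary symbol $\mathsf g$, a ternary symbol $\mathsf q$, a symbol $\mathsf f$ of arity $k+3$, and symbols $\mathsf m,\mathsf m'$ of arity $k+4$.

We identify $n\in\mathbb N$ with the *numeral* $\mathsf s^n(0)$. We put $t+1=\mathsf s(t)$, $t+0=t$ and $\mathsf s(t)-1=t$. Subtracting $1$ from any other term is undefined. We abbreviate $\mathsf c(\mathsf s(t))$ as $\lceil t\rceil$.

A *cell* is a ground term of the form
$$\mathsf c(\mathsf f(z,d))\quad(\textit{plain})\qquad\text{or}\qquad \mathsf m(u,z,d)\quad(\textit{marked}).$$
Its *tail* is $z$, its *data* is the tuple $d=(x_0,x_1,\dots,x_k,w)$, and its *counters* are $x_1,\dots,x_k$. The entry $x_0$ serves to exclude names as tails. The entry $w$ is needed only for Theorem 4.

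Table I defines a finite set $\mathrm{Alt}(z,d)$ of *alternatives* to $V=\mathsf f(z,d)$. The notation $V[x:=t]$ replaces one argument of $V$, and $i$ ranges over $1,\dots,k$. When $z$ is a cell, its tail and data are written $z'$ and $d'=(x'_0,\dots,x'_k,w')$, and $V'=\mathsf f(z',d')$. We call $z$ *readable* if it is a cell whose counters all have root $0$ or $\mathsf s$. These roots determine a sign vector $\zeta$, and we put $\varepsilon=\delta(\zeta)$.

| Test | Condition | Alternative |
|---|---|---|
| T1 | none | $V[z:=\tau(z)]$ |
| T2 | none | $V[x_0:=z]$ |
| T3 | $z$ is not $\kappa$, a cell, a name, or $\mathsf c$ applied to a name | $0$ |
| T4 | $z=\kappa$ | $V[x_i:=0]$ |
| T5 | $z$ is a cell | $V[x_0:=x'_0]$ |
| T6 | $z$ is readable | $V[x_i:=x'_i+\varepsilon_i]$ |
| T7 | $z$ is readable, $x_i-\varepsilon_i$ is defined | $V[z:=\lceil V'[x'_i:=x_i-\varepsilon_i]\rceil]$ |
| T8 | $z$ is readable, $\varepsilon_i=1$, $x_i=0$ | $0$ |
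| T9 | $w=\mathsf q(t_1,t_2,t_3)$ | $V[w:=\mathsf q(t_1,t_3,t_2)]$ |

*Table I. The tests.*

Each condition says that $(z,d)$ matches one of finitely many patterns. For T3, the patterns for $z$ are $\varphi(\bar y)$ with $\varphi\in\mathcal F\setminus\{\kappa,\mathsf c,\mathsf m\}$, and $\mathsf c(\varphi(\bar y))$ with $\varphi\in\mathcal F\setminus\{\mathsf f\}$.

**Definition 3.** Let $\Gamma$ be a finite set of pairs of data tuples built from $0,\mathsf s,\kappa,\mathsf q$ and variables. The theory $E_\Gamma$ consists of
$$\mathsf c(\mathsf f(z,d))=\mathsf m(\lceil A\rceil,z,d),\tag{E1}$$
$$\tau(\mathsf m(\bar y))=\mathsf m'(\bar y),\tag{E2}$$
$$\mathsf g(\mathsf g(y,\tau(h_1)),h_2)=\mathsf g(\mathsf g(y,\tau(h_1)),\tau(h_2)).\tag{E3}$$
There is one equation (E1) for each pattern $(z,d)$ of Table I and its alternative $A$. There are four equations (E3) for each $(d_1,d_2)\in\Gamma$. In them, $h_j$ is $\mathsf c(\mathsf f(z_j,d_j))$ or $\mathsf m(u_j,z_j,d_j)$, and $y,z_j,u_j$ are fresh variables.

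In the rest of this section, $E=E_\Gamma$. For cells, write $h_1\leadsto h_2$ if their pair of data tuples is $E$-equal to an instance of a pair in $\Gamma$. A ground term $z$ *supports* the cell $h$ if $z=_E\mathsf g(y,\tau(h'))$ for some $y$ and some $h'\leadsto h$.

Call names and the symbols $0,\mathsf s,\kappa,\mathsf q,\mathsf f$ *rigid*. Call the class of $\varphi(\bar t)$ *simple* if it equals $\{\varphi(\bar t'):\bar t'=_E\bar t\}$. The next lemma describes all classes (proof in Appendix B).

**Lemma 3.** *The following hold for ground terms.*

- **C1.** *A term with a rigid root has a simple class. So does $\mathsf c(v)$ when the root of $v$ is not $\mathsf f$.*
- **C2.** *The class of $\mathsf c(\mathsf f(z,d))$ consists of the terms $\mathsf c(\mathsf f(z^*,d^*))$ and $\mathsf m(u,z^*,d^*)$, where $(z^*,d^*)=_E(z,d)$ and $u=_E\lceil A\rceil$ for some $A\in\mathrm{Alt}(z,d)$. Every other marked cell has a simple class.*
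- **C3.** *The class of $\tau(z)$ consists of the $\tau(z^*)$ with $z^*=_E z$ and the $\mathsf m'(\bar t)$ with $\mathsf m(\bar t)=_E z$. In particular, $\tau$ is injective modulo $E$, and $\tau(z)$ is never $E$-equal to a cell.*
- **C4.** *If $z$ supports $h$, the class of $\mathsf g(z,h)$ consists of the $\mathsf g(z^*,\ell)$ where $z^*=_E z$ and $\ell$ is $E$-equal to $h$ or to $\tau(h)$. Every other term with root $\mathsf g$ has a simple class.*
- **C5.** *$z$ supports $h$ if and only if $z=\mathsf g(y,\ell)$ and, for some $h'\leadsto h$, either $\ell=_E\tau(h')$, or $\ell=_E h'$ and $y$ supports $h'$.*

By C1, $E$ is non-trivial. Also by C1, if $z$ and $d$ are normal, then all alternatives are normal except possibly that of T1, whose normal form is $V[z:=\tau(z){\downarrow}]$.

### C. The orders

Let $>_{\rm lpo}$ be the LPO with precedence
$$0\prec\mathsf s\prec\mathsf a_0\prec\mathsf a_1\prec\cdots\prec\mathsf c\prec\tau\prec\mathsf m'\prec\mathsf m\prec\kappa\prec\mathsf q\prec\mathsf g\prec\mathsf f.$$
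For $X\subseteq\mathbb N$, let $\pi_X$ exchange the last two arguments in every subterm $\mathsf q(n,t,t')$ with $n\in X$. Define $s>_X t$ by $\pi_X(s)>_{\rm lpo}\pi_X(t)$. Thus $>_\emptyset$ is $>_{\rm lpo}$ on ground terms. The next two lemmas are proved in Appendix B.

**Lemma 4.** *Each $>_X$ is a strong order with the following properties.*

- **O1.** *The numerals, in their usual order, form an initial segment.*
- **O2.** *$\mathsf a<\kappa$ and $\mathsf c(\mathsf a)<\kappa$ for every name $\mathsf a$.*
- **O3.** *If $A<\mathsf f(z,d)$, then $\lceil A\rceil<\mathsf m(\lceil A\rceil,z,d)<\mathsf f(z,d)$.*
- **O4.** *$\mathsf m'(\bar t)<\mathsf m(\bar t)$. If $u>z$, then $\mathsf m'(u,\dots)>\tau(z)$.*
- **O5.** *$\mathsf q(n,0,1)>\mathsf q(n,1,0)$ if and only if $n\in X$.*

**Lemma 5.** *Let $z$ be normal for $>_X$. If $z=\mathsf m(\bar t)$, then $\tau(z){\downarrow}=\mathsf m'(\bar t)<z$. Otherwise $\tau(z)$ is normal.*

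### D. Critical cells

**Definition 4.** A cell $h$ is *critical* for a ground order if it is normal and $h<\tau(h){\downarrow}$. A *critical chain* of length $n$ is a sequence $h_1\leadsto\cdots\leadsto h_n$ of critical cells.

**Lemma 6.** *Let $>$ be any ground order and let $\bar x$ be a vector of the run. Let $w$ be $0$, or a term $\mathsf q(n_1,n_2,n_3)$ with numeral arguments such that $w\le\mathsf q(n_1,n_3,n_2)$. Then there is a critical cell with data $(\kappa,\bar x,w)$ that does not contain $\mathsf g$.*

*Proof.* We argue by induction on the index $j$ with $\bar x=\bar x^j$. If $j=0$, let $z=\kappa$. Otherwise let $z$ be the plain cell constructed for $\bar x^{j-1}$ with last entry $0$. In both cases $z$ is normal, contains $\kappa$, and satisfies $z<\tau(z){\downarrow}$. Put $d=(\kappa,\bar x,w)$, $V=\mathsf f(z,d)$ and $h=\mathsf c(V)$.

Every $A\in\mathrm{Alt}(z,d)$ satisfies $A{\downarrow}\ge V$:

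- for T1 and T2, this follows from the properties of $z$;
- T3 and T8 do not apply;
- T4, T5 and T6, when they apply, return $V$;
- T7 replaces $z=\mathsf c(V')$ by the greater term $\mathsf c(\mathsf s(V'))$;
- for T9, it is the hypothesis on $w$.

By C2, every marked cell $\mathsf m(u,\dots)$ in the class of $h$ therefore has $u\ge\lceil V\rceil>h$. So $h$ is normal. By C3, every term in the class of $\tau(h)$ is greater than $h$. ∎

For the orders $>_X$, a converse holds.

**Lemma 7.** *Let $h$ be a critical cell for $>_X$ with data $(x_0,\bar x,w)$, where $x_0\ge\kappa$. Then $\bar x$ is a vector of the run. If $w=\mathsf q(t_1,t_2,t_3)$, then $w\le\mathsf q(t_1,t_3,t_2)$.*

*Proof.* By Lemma 5, the critical cells are exactly the normal plain cells. Write $h=\mathsf c(V)$ with $V=\mathsf f(z,d)$, and argue by induction on $h$.

Since $h$ is normal, (E1) and O3 give $A{\downarrow}\ge V$ for every alternative $A$. Hence T3 and T8 do not apply, and no test replaces an argument of $V$ by a term with a smaller normal form. In particular, T9 gives the claim on $w$.

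By T2, $z\ge x_0\ge\kappa$. By O2 and T3, $z$ is then $\kappa$ or a cell. By T1 and Lemma 5, it is not marked. If $z=\kappa$, then T4 and O1 give $\bar x=\bar 0$.

Otherwise $z=\mathsf c(V')$ is a normal plain cell, and $x'_0\ge x_0\ge\kappa$ by T5. By induction, its counters form a vector of the run, so $z$ is readable. By T6, $x_i\le x'_i+\varepsilon_i$, so $x_i$ is a numeral by O1. As T8 does not apply, $x_i-\varepsilon_i$ is defined. If $x_i-\varepsilon_i<x'_i$, then by O3 the test T7 would replace $z$ by a term smaller than $V'$, hence smaller than $z$. Thus $x_i=x'_i+\varepsilon_i$ for all $i$, and $\bar x$ is the next vector of the run. ∎

### E. Critical chains and the FVP

**Lemma 8.** *Let $>$ be any ground order. If there are arbitrarily long critical chains whose cells do not contain $\mathsf g$, then $E_\Gamma$ does not have the weak FVP for $>$.*

*Proof.* Suppose that $S$ is a finite set of variants witnessing the weak FVP for $t=\mathsf q(x,y,\mathsf g(x,y))$. Choose $N\geq 1$ greater than the length of every position of every $u$ with $(u,\theta)\in S$.

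Take a critical chain $h_0\leadsto\cdots\leadsto h_N$ without $\mathsf g$, and put $b_i=\tau(h_i){\downarrow}$. The two sides of each equation have the same variables, and $\mathsf g$ occurs in both or in neither. So the $b_i$ do not contain $\mathsf g$ either. Define
$$z_0=\mathsf g(0,b_0),\qquad z_i=\mathsf g(z_{i-1},h_i)\quad(1\le i\le N).$$
By C5, $z_{i-1}$ supports $h_i$. By C4 and $h_i<b_i$, all $z_i$ are normal, and $\mathsf g(z_{N-1},b_N){\downarrow}=z_N$. Hence there are $(u,\theta)\in S$ and $\alpha$ with
$$u\alpha=\mathsf q(z_{N-1},b_N,z_N).$$

The term $u$ is not a variable, because all its ground instances have root $\mathsf q$ by C1. The occurrence of $z_0$ in the first argument of $u\alpha$ has depth $N$. So $u$ has a variable $v$ on the path to it, and $v\alpha=z_j$ for some $j<N$.

Let $\alpha'$ map $v$ to $0$ and agree with $\alpha$ on the other variables of $u$. Extend it to be ground on $t\theta$. No $h_i$ or $b_i$ contains $z_j$, so
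$$u\alpha'=\mathsf q(z',b_N,\mathsf g(z'',h_N)),$$
where $z'$ is a list over $0$ all of whose labels are cells.

From $u\alpha'=_E t\theta\alpha'$ and C1 we obtain $\mathsf g(z',b_N)=_E\mathsf g(z'',h_N)$. By C3 and C5, $z'$ supports no cell. Then C4 gives $b_N=_E h_N$, contradicting C3. ∎

**Lemma 9.** *If all critical chains for $>_X$ have length at most $N$, then $\mathcal R_{2N+6}$ is complete. Hence $E_\Gamma$ has the FVP for $>_X$.*

*Proof.* We verify the hypothesis of Lemma 2. Let $t$ have normal arguments. If its class is simple, it is normal. Four cases remain.

*Case $t=\tau(z)$.* At most one root step is needed, by Lemma 5.

*Case $t$ is a cell,* with tail $z$ and data $d$. By C2, both $t$ and $t{\downarrow}$ are among $\mathsf c(\mathsf f(z,d))$ and the terms $\mathsf m(\lceil A{\downarrow}\rceil,z,d)$ with $A\in\mathrm{Alt}(z,d)$. Each of the latter is reached from the plain cell by one step (E1) and at most one step (E2) of depth $4$. So four steps suffice.

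*Case $t=\mathsf m'(\bar t)$.* Pass to $\tau(\mathsf m(\bar t))$ and apply the two previous cases. This takes at most six steps of depth at most $5$.

*Case $t=\mathsf g(z_1,\ell)$.* By C4, $z_1$ supports a normal cell $h_0$ such that $t$ and $t{\downarrow}$ are among $\mathsf g(z_1,h_0)$ and $\mathsf g(z_1,\tau(h_0){\downarrow})$. It suffices to connect these two terms.

Apply C5 repeatedly. We obtain $r\ge1$, decompositions $z_i=\mathsf g(z_{i+1},\ell_i)$ for $1\le i\le r$, and normal cells $h_r\leadsto\cdots\leadsto h_0$ such that

- $\ell_r=\tau(h_r){\downarrow}$;
- for $1\le i<r$, $\ell_i=h_i$ and $z_{i+1}$ supports $h_i$.

Since the $z_i$ are normal, the cells $h_1,\dots,h_{r-1}$ are critical. Thus $r\le N+1$.

Start from $\mathsf g(z_1,h_0)$. Change $\ell_r$ into $\tau(h_r)$, in at most one step by Lemma 5. Then change $h_i$ into $\tau(h_i)$ for $i=r-1,\dots,0$. These are instances of (E3), because the data are normal and $\Gamma$ uses only rigid symbols. Finally, undo the steps made inside $z_1$ and normalise $\tau(h_0)$. This takes at most $2r+2$ steps of depth at most $r+1$. ∎

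## V. Lower bounds

### A. Recognising the FVP

**Theorem 2.** *There is a computable sequence $(E_e)$ of finite theories over $\mathcal F$ such that:*

1. *if $W_e$ is finite, then $E_e$ has the FVP for $>_{\rm lpo}$;*
2. *if $W_e$ is infinite, then $E_e$ has the weak FVP for no ground order.*

*Proof.* From $e$, compute an index $p$ with $W_p=\{n: W_e\text{ has at least }n\text{ elements}\}$. Let $E_e=E_\Gamma$, where $\Gamma$ consists of the single pair
$$\big((\kappa,1,p,x,\bar y,0),\ (\kappa,1,p,\mathsf s(x),\bar y',0)\big),$$
and $x,\bar y,\bar y'$ are distinct variables.

Suppose $W_e$ is finite, and take a critical chain for $>_{\rm lpo}$ of length at least $2$. By Lemma 7 and (1), the third counters of its cells are consecutive elements of $W_p$. The chain thus has length at most $|W_e|+1$, and Lemma 9 applies.

Suppose $W_e$ is infinite, so that $W_p=\mathbb N$, and fix any ground order. For each $n$, (1) and Lemma 6 give a critical cell $h_n$ without $\mathsf g$ whose data has the form $(\kappa,1,p,n,\dots,0)$. Then $h_0\leadsto h_1\leadsto\cdots$, and Lemma 8 applies. ∎

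Theorems 1 and 2 together give the classification.

**Corollary 1.** *For finite theories over $\mathcal F$, having the FVP for $>_{\rm lpo}$ is $\Sigma^0_2$-complete, and so is having the FVP for some strong order. More generally, let $\mathcal O$ be any class of ground orders containing $>_{\rm lpo}$. Then having the FVP, or the weak FVP, for some order in $\mathcal O$ is $\Sigma^0_2$-hard.*

### B. Checking a rewrite theory

One cannot simply enumerate rewrite theories and check them, because the check is not semi-decidable.

**Theorem 3.** *The set of pairs $(E,\mathcal R)$ over $\mathcal F$ such that $(>_{\rm lpo},\mathcal R,\emptyset,\emptyset,\emptyset)$ is a rewrite theory mimicking $E$ is not r.e.*

*Proof.* Given $e$, take $\Gamma=\{(d,d)\}$ with $d=(\kappa,1,e,x,\bar y,0)$, and compute $\mathcal R_8$ for $E_\Gamma$. This set contains the identity rules. Each of its rules has the same variables on both sides, since this holds for the equations of $E_\Gamma$. So mimicking is equivalent to completeness.

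If $W_e=\emptyset$, Lemma 7 shows that critical chains have length at most $1$, and $\mathcal R_8$ is complete by Lemma 9. Otherwise Lemma 6 gives a critical cell $h$ without $\mathsf g$ such that $h\leadsto h$. By Lemmas 8 and 1, no complete set exists. Since $\{e:W_e=\emptyset\}$ is not r.e., the result follows. ∎

### C. Choosing the order

**Theorem 4.** *There is a finite theory over $\mathcal F$ that has the FVP for some strong order, but has the weak FVP for no computable ground order.*

*Proof.* Let $W_i$ and $W_j$ be disjoint and computably inseparable. Take $\Gamma=\{(d,d),(d^*,d^*)\}$, where
$$d=(\kappa,1,i,x,\bar y,\mathsf q(x,0,1)),\qquad d^*=(\kappa,1,j,x,\bar y,\mathsf q(x,1,0)).$$

Put $X=W_i$. By Lemma 7 and O5, a critical cell for $>_X$ matching $d$ would give an element of $W_i\setminus X$. One matching $d^*$ would give an element of $W_j\cap X$. Neither exists, so critical chains have length at most $1$. By Lemma 9, $E_\Gamma$ has the FVP for $>_X$.

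Now suppose that $E_\Gamma$ has the weak FVP for a ground order $>$, and put
$$Y=\{n:\mathsf q(n,0,1)>\mathsf q(n,1,0)\}.$$
If $n\in W_i\setminus Y$ or $n\in W_j\cap Y$, Lemma 6 gives a critical cell $h$ without $\mathsf g$ such that $h\leadsto h$. This contradicts Lemma 8. So $Y$ separates $W_i$ from $W_j$, and $>$ is not computable. ∎

## VI. Discussion

*1) Consequences for automatic verification.* Consider any procedure that accepts only theories having the weak FVP for some order. By Theorem 2, it fails to accept $E_e$ for infinitely many $e$ such that $E_e$ has the FVP for $>_{\rm lpo}$. This applies to the procedure of [6], run modulo the empty theory, and to any sound optimisation of it. It does not conflict with the correctness theorem of [6], which assumes termination. By Theorem 4, even a supply of all computable orders would not contain a suitable order for every theory with the FVP.

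*2) Limitations and future work.* The fixed-order bound is proved for one LPO. The proof uses the place of names in the precedence, and test T3 depends on the whole signature. We do not know whether the bound holds for Knuth–Bendix orders.

Our results concern normal forms that are least in a ground order. They do not show that unification modulo the theories $E_e$ is difficult. One could instead ask for an arbitrary subterm-closed choice of representatives that admits a complete set of rules, which would still give a unification algorithm. Lemma 6 relies on closure of the order under contexts, so our argument does not cover this weaker property. Whether it is semi-decidable is left open.

## Appendix

### A. Proofs of Section III

*Proof of Lemma 1.* Assume the FVP. For each $\varphi\in\mathcal F$ and each $(u,\theta)$ in the finite set of variants of $\varphi(\bar x)$, take the rule $\varphi(\bar x)\theta\to u$. Replace its names by fresh variables, which preserves validity. The resulting set is complete by Definition 1.

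Conversely, let $\mathcal R$ be complete and let $t$ be a term. For each subterm $v$ of $t$, put $y_v=v$ if $v$ is a variable or a name. For every other subterm $v=\varphi(v_1,\dots,v_n)$, let $y_v$ be a fresh variable and choose a fresh copy $\ell_v\to r_v$ of a rule. Consider the syntactic equations
$$\varphi(y_{v_1},\dots,y_{v_n})=\ell_v,\qquad y_v=r_v.$$
For each of the finitely many choices for which this system has a most general unifier $\mu$, put $(y_t\mu,\mu)$ in $S$. Induction gives $v\mu=_E y_v\mu$, so these pairs are variants.

Let $\sigma$ be ground. Since names are normal and $\mathcal R$ is complete, the assignment $y_v\mapsto(v\sigma){\downarrow}$ extends to a solution of one of the systems. This solution has the form $\mu\alpha$, as required. ∎

*Proof of Lemma 2.* Every step of depth at most $B$ is an instance of one of finitely many equations $C[\ell]=C[r]$. Here $\ell=r$ or $r=\ell$ belongs to $E$, the hole of $C$ has depth at most $B$, and the arguments off the path to the hole are distinct fresh variables.

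Take $r_0=\varphi(\bar x)$ and a sequence $\ell_1=r_1,\dots,\ell_j=r_j$ of such equations, renamed apart, with $0\le j\le B$. If the equations $r_{i-1}=\ell_i$ have a most general unifier $\mu$, put $r_0\mu\to r_j\mu$ in $\mathcal R_B$. These rules are valid, and $j=0$ gives the identity rules. A conversion within the bound provides a unifier for its sequence of equations. Its two ends therefore form an instance of a rule of $\mathcal R_B$. ∎

### B. Proofs of Section IV

*Proof of Lemma 3.* Each set described in C1–C4 is closed under steps within the displayed argument terms. We check the remaining steps, and that each set lies within one class.

**C1.** No side of an equation is a variable or has a rigid root. The only sides with root $\mathsf c$ have the form $\mathsf c(\mathsf f(\dots))$, and $\mathsf f$ is rigid.

**C2.** There is no step at the symbol $\mathsf f$ of a plain cell. The root steps on cells are exactly the exchanges
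$$\mathsf c(\mathsf f(z,d))\leftrightarrow\mathsf m(\lceil A\rceil,z,d),\qquad A\in\mathrm{Alt}(z,d).$$
So a term $E$-equal to a cell is a cell, with $E$-equal tail and data. Together with C1, this shows that every condition of Table I depends only on the classes of $z$ and $d$. So does the class of each alternative. The set described in C2 is therefore closed under root steps, and it lies within one class by (E1). For a marked cell outside these sets, replacing arguments by $E$-equal terms never enables a root step.

**C3.** The only root steps on terms with root $\tau$ or $\mathsf m'$ are instances of (E2).

**C4.** Suppose $z=_E\mathsf g(y,\tau(h'))$ with $h'\leadsto h$. Replacing the data of $h'$ and $h$ by $E$-equal terms, we may assume that they form an instance of a pair in $\Gamma$. Then (E3) gives $\mathsf g(z,h)=_E\mathsf g(z,\tau(h))$.

Conversely, a root step on $\mathsf g(z^*,\ell)$ preserves $z^*$ and exchanges $h^*$ with $\tau(h^*)$, for some cell $h^*$ supported by $z^*$. If $\ell$ is $E$-equal to $h$ or to $\tau(h)$, then C3 gives $h^*=_E h$. Since support depends only on classes, both assertions follow.

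**C5.** By C4, $z=_E\mathsf g(y_0,\tau(h'))$ holds exactly when $z=\mathsf g(y,\ell)$ with $y=_E y_0$ and one of the two stated conditions holds. ∎

*Proof of Lemma 4.* The map $\pi_X$ is an involution. It fixes numerals and names, and commutes with renamings and with every symbol other than $\mathsf q$. So $>_X$ is a well-order with the required behaviour on names.

Closure under contexts is immediate, except in the first argument of $\mathsf q$. For that case, observe that $t>_{\rm lpo}t'$ implies that $\mathsf q(t,u,v)$ is greater than both $\mathsf q(t',u,v)$ and $\mathsf q(t',v,u)$.

By the same commutation, it suffices to check O1–O4 for the LPO. O1 holds because $0$ and $\mathsf s$ are the two least symbols. O2 holds because $\kappa$ is above $\mathsf c$ and all names. O3 follows from $\mathsf f\succ\mathsf s,\mathsf c,\mathsf m$, and O4 from $\mathsf m\succ\mathsf m'\succ\tau$. Finally, $\mathsf q(n,0,1)<_{\rm lpo}\mathsf q(n,1,0)$, and $\pi_X$ exchanges these two terms exactly when $n\in X$. This gives O5. ∎

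*Proof of Lemma 5.* By C3, it suffices to compare $\tau(z)$ with the terms $\mathsf m'(\bar t)$ such that $\mathsf m(\bar t)=_E z$. If $z$ is not a cell, there are none.

Let $z=\mathsf m(u,y,d)$, and suppose $\mathsf m(u^*,y^*,d^*)=_E z$. By C2, $(y^*,d^*)=_E(y,d)$, so $(y^*,d^*)\ge(y,d)$ componentwise. Moreover $\mathsf m(u^*,y,d)=_E z$, so $u^*\ge u$. Hence $\mathsf m'(u,y,d)$ is the least candidate with root $\mathsf m'$. By O4, it is smaller than $z$, and thus smaller than $\tau(z)$.

Let $z=\mathsf c(V)$ be a plain cell. Since $z$ is normal, (E1) and O3 give $A{\downarrow}\ge V$ for every alternative $A$. By C2, every $\mathsf m(u,\dots)=_E z$ has $u\ge\lceil V\rceil>z$. By O4, $\mathsf m'(u,\dots)>\tau(z)$. So $\tau(z)$ is normal. ∎
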